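# Informative But Barely Correlated

Claude

*Autonomous unpublished manuscript*

### Asymptotic Ceilings on the Distance Correlation Between Topological Summaries and an Interpolation Parameter

**Abstract.** Turner and Spreemann compared topological summaries by their distance correlation with the parameter $\gamma$ of a random filtration. The filtration interpolates between a geometric complex in $[0,1]^3$ and an Erdős–Rényi complex. We ask how large this correlation can be made by a better choice of metric. We use degree-one persistence, take $\gamma$ uniform on $[0,1]$, and let the number $n$ of vertices grow. Consider all metrics that are multiplied by $c^a$ when diagrams are dilated by $c$. The largest population distance correlation among them tends to $\sqrt{8(1-a)}/(3-a)$ if $0<a<1$, is asymptotic to $\sqrt{12/\log n}$ if $a=1$, and is polynomially small if $a>1$. The case $a=1$ includes every Wasserstein distance. Nevertheless, the diagram determines $\gamma$ with vanishing error.

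## 1 Introduction

A statistical analysis of persistence diagrams begins with a choice of metric, and one would like the data to guide that choice. Turner and Spreemann [1] proposed scoring each metric by its distance correlation with a parameter of interest. In their test case, each distance in a random point cloud is replaced by noise with probability $\gamma$. With 100 points, nine of their twelve metrics scored above $0.9$, which they read as a sign of suitability for estimating $\gamma$.

We determine how high the score can go on large complexes. Most summary metrics have a scaling exponent: dilating the diagrams by $c$ multiplies distances by $c^a$. For $\gamma$ uniform on $[0,1]$ and persistence in degree one, this exponent alone imposes a ceiling on the population correlation. We find the ceiling exactly, to leading order, for $0<a\le1$. The metric may depend on the number $n$ of vertices, and need not be stable or of negative type. A separate argument treats the kernel metrics at fixed bandwidth. Altogether, eleven of the twelve scores tend to zero, and the twelfth is eventually below $0.9$.

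The cause is that $\gamma$ acts on the diagram almost exactly as a change of units. For $\gamma$ above about $n^{-1/12}$, the diagram is close in total variation to an Erdős–Rényi diagram dilated by $1/\gamma$. Any correlation with $\gamma$ must therefore recur on each of the intervals $[0,\frac12],[0,\frac14],\dots$, and Bessel's inequality limits how much of it there can be.

We know of no earlier theorems about this model. Its Erdős–Rényi endpoint has known vanishing thresholds [5, 6] and limiting diagrams [7], and a different intermediate model is studied in [8]. Vishwanath et al. [9] study families whose parameters are invisible to limiting Betti numbers, whereas our parameter can be recovered. Total variation comparisons of geometric and Erdős–Rényi graphs appear, for high-dimensional geometry, in [10, 11]. Ours uses the standard orthogonal expansion of a likelihood ratio. The passage from scale invariance to stationarity in section 3.2 is in the spirit of Lamperti [15].

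We draw two lessons. A low score can reflect a mismatch of scaling exponents even when the parameter is easy to estimate. A score near one does guarantee a good estimator, as anticipated in [1], and section 4 gives the sharp rate for a uniform parameter. Our ceilings are asymptotic and are driven by small values of $\gamma$. They do not contradict the sample values reported for $n=100$.

## 2 Background theory

The letter $C$ denotes a constant independent of $n$, $\gamma$ and the metric, though it may depend on $a$. We assume $n$ is large, and "whp" means with probability tending to one. Homology has coefficients in $\mathbb Z/2$ or $\mathbb Q$.

### 2.1 Topological summaries and their exponents

Let $\mathcal D$ be the set of persistence diagrams with finitely many bars, all finite. Write $cD$ for $D$ with every endpoint multiplied by $c$. Metrics are assumed measurable. To include Betti curves, we allow distinct diagrams to be at distance zero.

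**Definition 2.1.** A metric $d$ on $\mathcal D$ has *exponent* $a>0$ if $d(cD,cD')=c^a d(D,D')$ for all $c>0$ and all $D,D'$.

The Wasserstein, bottleneck and sliced Wasserstein distances have exponent $1$. The $L^p$ distance has exponent $1+1/p$ on landscapes and, for $p<\infty$, exponent $1/p$ on Betti curves. The scale space kernel [13] and the sliced Wasserstein kernel [14] give metrics with no exponent.

### 2.2 Distance correlation

Let $(D,\gamma)$ be a random pair with $\gamma$ uniform on $[0,1]$, and let $(D',\gamma')$ be an independent copy. We always assume $\mathbb E\,d(D,D')^2<\infty$. *Double centring* is the orthogonal projection in $L^2$ that removes all sums $f(D,\gamma)+g(D',\gamma')$. Let $A$ be the double centring of $d(D,D')$. That of $|\gamma-\gamma'|$ is $k(\gamma,\gamma')$, where
$$k(x,y)=2\max(x,y)-x^2-y^2-\tfrac23,\qquad |k|\le1,\qquad \|k\|^2=\tfrac2{45}.$$
Distance covariance and correlation [2], in the normalisation of [3], are
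$$\operatorname{dcov}=\langle A,k\rangle,\qquad \operatorname{dcor}=\frac{\langle A,k\rangle}{\|A\|\,\|k\|},$$
with $\operatorname{dcor}=0$ if $A=0$. The scores in [1] are sample versions of $\operatorname{dCor}=\sqrt{\operatorname{dcor}}$.

We will use a four-point formula (compare [3, 4]). For independent copies $(D_i,\gamma_i)$, write $d_{ij}=d(D_i,D_j)$ and $h=d_{12}-d_{23}+d_{34}-d_{41}$. Replacing $d$ by $A$ leaves $h$ unchanged and makes its four terms orthogonal. Hence
$$\|h\|=2\|A\|,\qquad \operatorname{dcov}=\mathbb E[h\,k(\gamma_1,\gamma_2)].\tag{2.1}$$

**Lemma 2.2.** *Suppose two laws for $(D,\gamma)$, both with $\gamma$ uniform, are within $\eta$ in total variation. Let $A,\tilde A$ be their centred distances for the same metric. Then their distance covariances differ by at most $4\sqrt\eta\,(\|A\|+\|\tilde A\|)$.*

*Proof.* Couple the two quadruples to agree outside an event of probability at most $4\eta$. Apply (2.1) and Cauchy–Schwarz on that event. ∎

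### 2.3 The interpolating filtration

Take independent uniform points $x_1,\dots,x_n\in[0,1]^3$ and independent uniform variables $U_{ij}\in[0,1]$, one for each of the $N=\binom n2$ pairs. Put $r_{ij}=|x_i-x_j|$ and
$$w_{ij}=\begin{cases}U_{ij}/\gamma&\text{if }U_{ij}\le\gamma\quad(\text{a noise edge}),\\ r_{ij}&\text{otherwise}\quad(\text{a geometric edge}).\end{cases}$$
This is the model of [1, section 5.1]. Let $D_\gamma$ be the degree-one diagram of the flag filtration with these weights. Then $Z=D_1$ is the Erdős–Rényi diagram. We write $D$ for $D_\gamma$ with $\gamma$ drawn uniformly.

Call an edge *free* if its endpoints have no common neighbour when it enters. A free edge adds no triangle, so it either joins two components or starts a bar. Any other edge induces a surjection on $H_1$, since cycles can be rerouted across a triangle. Thus, once the graph is connected, the number of births so far is the number of free edges so far minus $n-1$. See [12] for this description in the Vietoris–Rips setting.

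Throughout, we set
$$\tau=n^{-1/2}\log^2n,\qquad \gamma_0=n^{-1/12}\log^2n.$$
Call a graph *settled* if every two vertices have a common neighbour and its flag complex has $H_1=0$. By the surjectivity just noted, adding edges keeps a graph settled.

**Lemma 2.3.** *The graph $\{ij:U_{ij}<\tau\}$ is settled with probability at least $1-1/n$.*

*Proof.* DeMarco, Hamm and Kahn [5] proved that, for fixed $\epsilon>0$ and $p\ge(1+\epsilon)\sqrt{3\log n/(2n)}$, whp the triangles of $G(n,p)$ span its cycle space over $\mathbb Z/2$. This also forces rational $H_1$ to vanish. With a union bound for common neighbours, $G(n,2\sqrt{\log n/n})$ is therefore settled with probability at least $1-1/e$. The graph $G(n,\tau)$ stochastically dominates a union of $\lceil\log n\rceil$ independent copies of this graph. ∎

## 3 How well can a summary correlate with the parameter?

We state the main results together and then prove them in turn.

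**Theorem 3.1.**

*(a) For $0<\gamma\le1$, the laws of $\gamma D_\gamma$ and $Z$ are within $C(\gamma_0/\gamma)^3$ in total variation.*

*(b) The exponent $1/12$ is sharp. For fixed $\epsilon>0$ there are dilation-invariant sets of diagrams that whp contain $Z$ and, uniformly in $\gamma\le n^{-1/12-\epsilon}$, whp do not contain $D_\gamma$.*

**Theorem 3.2.** *Let $\rho_n(a)$ be the supremum of $|\operatorname{dcor}(D,\gamma)|$ over all metrics of exponent $a$ with finite second moment. As $n\to\infty$:*

*(a) if $0<a<1$, then $\rho_n(a)\to\dfrac{\sqrt{8(1-a)}}{3-a}$;*

*(b) $\rho_n(1)\sim\sqrt{12/\log n}$;*

*(c) if $a>1$, then $\rho_n(a)\le n^{-\min(a-1,\,1/2)/12+o(1)}$.*

**Theorem 3.3.** *For the scale space kernel metric and the sliced Wasserstein kernel metric, at any fixed bandwidth, $\operatorname{dcor}(D,\gamma)\to0$.*

The table lists the consequences for the twelve metrics scored in [1].

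| Summary | Exponent | Sample dCor in [1], $n=100$ | Asymptotic bound on $\lvert\operatorname{dcor}\rvert^{1/2}$ |
|---|---|---|---|
| Betti curve, $L^2$ | $1/2$ | 0.95 | $\sqrt{4/5}\approx0.894$ |
| 1- and 2-Wasserstein | $1$ | 0.95, 0.94 | $(12/\log n)^{1/4}$ |
| Betti curve, $L^1$ | $1$ | 0.95 | $(12/\log n)^{1/4}$ |
| Landscape, $L^\infty$ | $1$ | 0.94 | $(12/\log n)^{1/4}$ |
| Landscape, $L^2$ and $L^1$ | $3/2$, $2$ | 0.92, 0.92 | $n^{-1/48+o(1)}$ |
| Scale space kernel | none | 0.96, 0.93, 0.60 | $o(1)$ |
| Sliced Wasserstein kernel | none | 0.66, 0.40 | $o(1)$ |

### 3.1 The parameter as a change of scale

*Proof of Theorem 3.1(a).* We may assume $z:=\gamma_0/\gamma\le1$. Put $t=\tau/\gamma=zn^{-5/12}$. Let $P$ be the law of the array $(\min(\gamma w_{ij},\tau))$ and $Q$ the law of $(\min(U_{ij},\tau))$. If the entries below $\tau$ form a settled graph, then the truncated array determines the whole diagram. By Lemma 2.3 it suffices to show that $P$ and $Q$ are within $Cz^3$.

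We first discard some configurations of points. A *cluster* is a set of points that is connected by the pairs with $r_{ij}<t$. Let $\mathcal G$ be the event that there is no cluster of five points, and that every cluster of four spans a tetrahedron of volume at least $n^{-1/4}t^3$.

For independent uniform vectors $y_1,y_2,y_3$ in the unit ball, $\mathbb P(|\det(y_1,y_2,y_3)|\le\eta)\le C\eta$, because $\mathbb E|y_1\times y_2|^{-1}<\infty$. Therefore
$$\mathbb P(\mathcal G^c)\le Cn^5t^{12}+Cn^4t^9n^{-1/4}\le Cz^9.$$

Given the points, the entries of the array are independent. The law of entry $ij$ is its law under $Q$ plus the signed measure
$$(1-\gamma)\,\mathbf 1\{r_{ij}<t\}\,(\delta_{\gamma r_{ij}}-\delta_\tau).$$
Expand the product of these laws over sets $S$ of pairs, and integrate over the points on $\mathcal G$. The empty set contributes $\mathbb P(\mathcal G)Q$.

For nonempty $S$, let $\varphi_S$ be the density on $[0,\tau)^S$ of $(\gamma r_{ij})_{ij\in S}$ restricted to the event $\mathcal G$. Its existence is shown below. The term indexed by $S$ has $Q$-density $(1-\gamma)^{|S|}T^{\otimes S}\varphi_S$, where $T\varphi$ equals $\varphi$ on $[0,\tau)$ and equals $-(1-\tau)^{-1}\int\varphi$ at $\tau$. The operator $T$ produces functions of mean zero, and $\|T\|^2\le2$. The terms are thus orthogonal in $L^2(Q)$, and
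$$d_{\mathrm{TV}}(P,Q)\le\mathbb P(\mathcal G^c)+\Big(\sum_{S\ne\emptyset}2^{|S|}\|\varphi_S\|_2^2\Big)^{1/2}.\tag{3.1}$$

View $S$ as a graph without isolated vertices. If it has a component with five or more vertices, then $\varphi_S=0$. Otherwise $\varphi_S$ is at most the product of the densities $\tilde\varphi$ of its components. In defining $\tilde\varphi$ we drop $\mathcal G$, keeping only the volume condition on that component when it has four vertices.

Now let $S$ be connected with $v\le4$ vertices. Then $\|\tilde\varphi_S\|_1\le Ct^{3(v-1)}$, and all $\binom v2$ distances are at most $3t$. Their joint density is bounded as follows.

- For $v=2$ it is at most $4\pi r_{12}^2\le Ct^2$.
- For $v=3$ it is at most $8\pi^2r_{12}r_{13}r_{23}\le Ct^3$.
- For $v=4$ it is at most $Cn^{1/4}t^3$. Indeed, $x_4\mapsto(r_{14},r_{24},r_{34})$ is at most two-to-one, with Jacobian $6\operatorname{Vol}/(r_{14}r_{24}r_{34})\ge n^{-1/4}/C$.

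Integrating out the distances not in $S$ and rescaling by $\gamma$ gives $\|\tilde\varphi_S\|_\infty\le Ct^{3(v-1)}\tau^{-|S|}$, with an extra factor $n^{1/4}$ when $v=4$. Using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, we obtain
$$\sum_{S\text{ connected}}2^{|S|}\|\tilde\varphi_S\|_2^2\le C\Big(\frac{n^2t^6}{\tau}+\frac{n^3t^{12}}{\tau^3}+\frac{n^{17/4}t^{18}}{\tau^6}\Big)\le Cz^6.$$
The sum in (3.1) is therefore at most $e^{Cz^6}-1=O(z^6)$. ∎

### 3.2 The upper bounds

*Proof of the upper bounds in Theorem 3.2.* Fix a metric of exponent $a$ with $A\neq0$, and write $\rho=\operatorname{dcor}(D,\gamma)$. For $0<\lambda\le1$ define
$$e_\lambda=\frac{k(\gamma/\lambda,\gamma'/\lambda)}{\lambda\|k\|}\,\mathbf 1\{\gamma,\gamma'\le\lambda\},\qquad f(\lambda)=\frac{\langle A,e_\lambda\rangle}{\|A\|}.$$
Each $e_\lambda$ is a doubly centred unit vector, and $f(1)=\rho$. For $c\le1$, the difference $k(cx,cy)-c\,k(x,y)$ is a function of $x$ plus a function of $y$. It follows that
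$$\langle e_\lambda,e_\mu\rangle=(\lambda/\mu)^2\qquad(\lambda\le\mu).\tag{3.2}$$

Let $\theta_\lambda$ be the law of $(\lambda D,\gamma/\lambda)$ given $\gamma\le\lambda$. Its distance covariance is $\lambda^{a-1}f(\lambda)\|A\|\|k\|$. Its centred distance has norm at most $\lambda^{a-1}\|A\|$, since centring is a projection and $\mathbb E[A^2\mid\gamma,\gamma'\le\lambda]\le\lambda^{-2}\|A\|^2$.

By Theorem 3.1(a), $\theta_\lambda$ is within
$$\frac1\lambda\int_0^\lambda\min\{1,C(\gamma_0/\gamma)^3\}\,d\gamma\le\frac{C\gamma_0}{\lambda}$$
of the law of $(Z/x,x)$, where $x$ is uniform and independent of $Z$. This last law does not depend on $\lambda$. So Lemma 2.2 gives, for $\lambda\le\mu$,
$$|\lambda^{a-1}f(\lambda)-\mu^{a-1}f(\mu)|\le C\sqrt{\gamma_0/\lambda}\,(\lambda^{a-1}+\mu^{a-1}).\tag{3.3}$$

Suppose $a\le1$. Taking $\mu=1$ yields $f(\lambda)=\lambda^{1-a}\rho+O(\sqrt{\gamma_0/\lambda})$. Fix $\omega\in(0,1)$, and let $J$ be the largest integer with $\omega^J\ge\gamma_0\log n$. By (3.2), the vectors
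$$e_1\qquad\text{and}\qquad\frac{e_{\omega^j}-\omega^2e_{\omega^{j-1}}}{\sqrt{1-\omega^4}}\quad(1\le j\le J)$$
are orthonormal. Apply Bessel's inequality to $A/\|A\|$. The squares of the errors in its coefficients sum to $O_\omega(1/\log n)$. Hence, uniformly in the metric,
$$\rho^2\Big(1+\frac{(\omega^{1-a}-\omega^2)^2}{1-\omega^4}\sum_{j=0}^{J-1}\omega^{2j(1-a)}\Big)\le1+o(1).$$

If $a<1$, let $n\to\infty$ and then $\omega\to1$. The bracket tends to
$$1+\frac{(1+a)^2}{8(1-a)}=\frac{(3-a)^2}{8(1-a)}.$$
If $a=1$ and $\omega=e^{-s}$, the bracket is $1+J\tanh s\sim\frac{\tanh s}{s}\cdot\frac{\log n}{12}$, and we let $s\to0$. This gives the upper bounds in (a) and (b).

If $a>1$, sum (3.3) with $\mu=2\lambda$ over the dyadic $\lambda\in[\gamma_0,\frac12]$. Since $|f|\le1$,
$$|\rho|\le C\gamma_0^{a-1}+C\sqrt{\gamma_0}\sum_\lambda\lambda^{a-3/2}\le C\gamma_0^{\min(a-1,1/2)}\log n.$$
This proves (c). ∎

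### 3.3 Reading the parameter from birth times

To attain the ceilings we need an estimator of $\gamma$ that respects dilations. It must also refuse to answer when the shape of the diagram reveals that $\gamma$ is small. We represent a refusal by the value $\infty$.

**Lemma 3.4.** *Fix $0<\epsilon<1/100$. There are measurable maps $u=u^{(n)}:\mathcal D\to(0,\infty]$ with $u(cD)=u(D)/c$ such that, uniformly in $\gamma$:*

*(i) if $\gamma\ge n^{-1/12+\epsilon}$, then whp $|u(D_\gamma)/\gamma-1|\le n^{-3/4+\epsilon}$;*

*(ii) if $\gamma\le n^{-1/12-2\epsilon}$, then whp $u(D_\gamma)=\infty$;*

*(iii) always $u(D_\gamma)\ge1/(2n)$, and $\mathbb P(u(D_\gamma)<\gamma/10)\le C/n+C(\gamma n)^{-3}$, with $C$ independent of $\epsilon$.*

Theorem 3.1(b) follows by taking the set $\{u<\infty\}$.

*Proof.* Let $F(s)$ count the free edges of weight at most $s$ in the Erdős–Rényi filtration. Then
$$\mathbb EF(s)=N\int_0^s(1-y^2)^{n-2}dy.$$
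Resampling one $U_{ij}$ changes $F(s)$ only if its old or new value is at most $s$. The change is then at most $1+2X$, where $X\sim\operatorname{Bin}(n-2,s^2)$ counts the common neighbours of $i$ and $j$. The Efron–Stein inequality gives $\operatorname{Var}F(s)\le CNs$ for $s\le n^{-1/2}$.

For $n^{1.01}\le j\le2n^{3/2-\epsilon}$, define $q_j$ by $\mathbb EF(q_j)-(n-1)=j$. Then $q_j\sim j/N$, and $(\mathbb EF)'\sim N$ on $[0,2q_j]$. Whp the Erdős–Rényi graph is connected before all the times $q_j/2$.

Let $\mathcal M$ be the set of powers of two in $[n^{1.01},n^{3/2-\epsilon}]$, with largest element $M$. For a diagram with birth times $b_1\le b_2\le\cdots$, put $u_j=q_j/b_j$. Set $u=u_M$ if there are at least $2M$ bars, $b_1>0$, and
$$u_M\ge\frac1{nb_n},\qquad\Big|\frac{u_{2m}}{u_m}-1\Big|\le\frac{n^{3/4}}m\quad\text{for all }m\in\mathcal M.\tag{3.4}$$
Otherwise set $u=\infty$. All these conditions are invariant under dilation.

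(i) Apply Chebyshev's inequality to $F$ at the times $q_j\pm n^{3/4}/(20N)$. Each application fails with probability $O(n^{-\epsilon})$, so whp $Z$ satisfies $|u_j-1|\le n^{3/4}/(10j)$ for all $j\in\mathcal M\cup\{2M\}$. Also $b_n$ is at least the $n$th smallest $U_{ij}$, which whp exceeds $1.9/n$. So $Z$ passes (3.4), and (i) holds for $\gamma=1$. Theorem 3.1(a) gives the general case.

(ii) First suppose $\gamma\le n^{-0.55}$. A geometric edge of length $r$ is not free if some other point lies within $r/2$ of its midpoint and is joined geometrically to both ends. So it is free with probability at most $\exp(-nr^3/C)$, and the expected number of free geometric edges is $O(n)$. The expected number of noise edges is $O(n^{1.45})$. Whp there are fewer than $2M$ bars.

Otherwise choose $m\in\mathcal M$ with $m\le\gamma n^{19/12+\epsilon}<2m$. Then $q_m/\gamma\asymp n^{-5/12+\epsilon}$. Consider any deterministic time $s$ of this order.

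The noise edges present at time $s$ are exactly the Erdős–Rényi edges present at time $\gamma s$. The number of geometric edges has mean $(1+o(1))\frac43\pi Ns^3\asymp n^{3/4+3\epsilon}$ and variance $O(n^2s^3+n^3s^6)$, so it is concentrated. The expected number of triangles containing a geometric edge is
$$O\big(n^3s^3(\gamma s)^2+n^3s^6\big)=o(Ns^3).$$
Outside those triangles, geometric edges are free, and noise edges are free exactly when they are free in the Erdős–Rényi filtration. The standard deviation of $F(\gamma s)$ is $o(n^{3/4})$. For $\gamma s\ge q_m/2$, the number of births by time $s$ is therefore
$$\mathbb EF(\gamma s)-(n-1)+(1+o_{\mathbb P}(1))\tfrac43\pi Ns^3.$$

For $j\in\{m,2m\}$ we have $(q_j/\gamma)^3=o(q_j)$. Evaluating the count at $\gamma s=q_j-(1\pm\delta)\frac43\pi(q_j/\gamma)^3$, for arbitrary fixed $\delta>0$, locates $b_j$ and gives
$$u_j/\gamma=1+\big(\tfrac43\pi+o_{\mathbb P}(1)\big)q_j^2/\gamma^3.$$
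Hence $u_{2m}/u_m-1=(4\pi+o_{\mathbb P}(1))q_m^2/\gamma^3$. This has order $n^{3/4+3\epsilon}/m$, so whp (3.4) fails.

(iii) All weights are below $2$, so (3.4) gives $u\ge1/(2n)$. If $u<\gamma/10$, then $b_n>s:=10/(\gamma n)$. We may assume $s\le1$, as the claimed bound is otherwise trivial.

The number of noise edges at time $s$ is $\operatorname{Bin}(N,10/n)$. It is at least $4n$, except with probability $O(1/n)$. A given noise edge lies in a triangle at time $s$ with probability at most
$$Cs^3+Cn(\gamma s)s^3+n(\gamma s)^2=O(s^3+1/n).$$
The three terms correspond to two, one and no geometric edges; in the first case the endpoints are within $2s$ of each other. By Markov's inequality, at least $2n$ noise edges are free, except with probability $O(s^3+1/n)$. These give more than $n$ births by time $s$. ∎

### 3.4 Metrics attaining the ceilings

*Proof of the lower bounds in Theorem 3.2(a) and (b).* Let $0<a\le1$. Define a symmetric kernel by
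$$K(x,y)=y^{-a}\Big(\frac{x^2}{y^2}+c_a\Big)\quad(0<x\le y),\qquad c_a=\frac{(1-a)(4+a)}{3a(1+a)},$$
and let $K=0$ if either argument is infinite. For independent uniform $x,y$, direct integration gives
$$-\mathbb E[Kk]=\frac{8(2+a)}{45(1+a)(3-a)}.\tag{3.5}$$
If $a<1$, we also have
$$\int_0^1K(x,y)\,dy=\frac{c_a}{1-a}-\frac{x^2}{1+a},\qquad\mathbb EK^2=\frac{c_a^2+\frac23c_a+\frac15}{1-a}.$$
The double centring of $K$ then has squared norm
$$\frac{4(2+a)^2}{45(1-a)(1+a)^2}.\tag{3.6}$$

Let $\ell(D)$ be the length of the longest bar, with $\ell(\emptyset)=0$, and put $G(D)=(1+c_a)u(D)^{-a}+\ell(D)^a$. For $D\ne D'$ define
$$d(D,D')=G(D)+G(D')-K(u(D),u(D')).$$
The last term lies between $0$ and $\min(G(D),G(D'))$. So $d$ satisfies the triangle inequality and separates diagrams. It has exponent $a$, and for each $n$ it is bounded on the diagrams of the model. Almost surely, independent diagrams coincide only if both are empty, in which case the formula still holds. Thus $A$ is the double centring of $-K(u,u')$, where $u=u(D)$ and $u'=u(D')$.

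Let $H(t)=\mathbb P(u\le t)$. By Lemma 3.4(iii), $H(t)=0$ for $t<1/(2n)$, and otherwise
$$H(t)=\int_0^{\min(10t,1)}\mathbb P(u(D_\gamma)\le t)\,d\gamma+O(1/n).\tag{3.7}$$
In particular $H(t)\le Ct$, so $K(u,u')$ is bounded in $L^s$ uniformly in $n$ whenever $sa<2$. Also $u-\gamma\to0$ in probability. Hence $K(u,u')-K(\gamma,\gamma')$ tends to zero in $L^1$, and in $L^2$ when $a<1$. In the latter case, (3.5) and (3.6) give $\operatorname{dcor}\to\sqrt{8(1-a)}/(3-a)$.

If $a=1$, then (3.5) gives $\operatorname{dcov}\to2/15$. It remains to bound $\|A\|^2\le\mathbb EK(u,u')^2$. The event $\max(u,u')>1$ contributes at most $1$. For $t=e^{-j}$ with $j\ge0$, the event $t/e<\max(u,u')\le t$ contributes at most $e^2H(t)^2/t^2\le C$. Lemma 3.4 and (3.7) improve this, uniformly in each of the following ranges.

- If $t\ge n^{-1/12+2\epsilon}$, then $H(st)\sim st$ for each fixed $s\in(0,1]$. The contribution tends to $2\int_{1/e}^1\int_0^yx^4y^{-6}\,dx\,dy=\frac25$.
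- If $n^{-1+\epsilon}\le t\le n^{-1/12-3\epsilon}$, then $H(t)=o(t)$. The contribution is $o(1)$.
- If $t<1/(2n)$, the contribution is zero.

Only $O(\epsilon\log n)$ values of $j$ remain. Therefore $\|A\|^2\le(\frac1{30}+C\epsilon+o(1))\log n$. Since $\epsilon$ is arbitrary,
$$\liminf_{n\to\infty}\rho_n(1)\sqrt{\log n}\ge\frac{2/15}{\sqrt{2/45}\,\sqrt{1/30}}=\sqrt{12}.\qquad∎$$

### 3.5 The kernel metrics

*Proof of Theorem 3.3.* By Theorem 3.1(a) we may arrange that whp $D=Z/\gamma$, with $Z$ independent of $\gamma$. Let $\Pi$ be the total length of the bars of $Z$. Then $\Pi\to\infty$ in probability. Indeed, $\beta_1$ is at least the number of edges minus the numbers of vertices and triangles, which whp exceeds $n^{1.4}/4$ throughout $[n^{-0.6},2n^{-0.6}]$.

We twice use the fact that if $X_n/\|X_n\|_2\to0$ in probability, then $\mathbb E|X_n|=o(\|X_n\|_2)$.

**Scale space kernel.** Here $d(D,D')=\|\Phi(D)-\Phi(D')\|$, with the $L^2$ norm on the half-plane above the diagonal. The feature map is $\Phi(D)=\sum_{(b,e)\in D}(g_{(b,e)}-g_{(e,b)})$, where $g_z$ is a fixed Gaussian centred at $z$. Let $v\neq0$ be the derivative of $z\mapsto g_z$ at the origin in direction $(-1,1)$. Whp all bars lie in $[0,\tau/\gamma]$, so
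$$\Phi(D)=(\Pi/\gamma)(v+o_{\mathbb P}(1)).$$
For four independent copies put $R_i=\|\Phi(D_i)\|$. Whp $\Phi(D_1)$ and $\Phi(D_2)$ make an angle below $\pi/3$, so $d_{12}\le\max(R_1,R_2)$. Then
$$\min(R_1,R_2)-2(R_3+R_4)\le|h|\le2(R_1+R_2+R_3+R_4).$$

Fix a small $\delta>0$, and let $s$ be a $(1-\delta)$-quantile of $\|v\|\Pi$. The upper bound gives $|h|\le16s/\delta$ with probability at least $1-8\delta-o(1)$.

Next fix $L\ge1$. Require $\|v\|\Pi_i\ge s$ and $\gamma_i\le1/(40L)$ for $i=1,2$. Require $\|v\|\Pi_i\le s$ and $\gamma_i\ge\frac12$ for $i=3,4$. The lower bound then shows that $\liminf\mathbb P(|h|\ge Ls)\ge\delta^2/(CL^2)$. By Fatou's lemma, $\|h\|/s\to\infty$. As $\delta$ is arbitrary, $h/\|h\|\to0$ in probability, and (2.1) gives $\operatorname{dcor}\to0$.

**Sliced Wasserstein kernel.** Let $W=\operatorname{SW}(D,D')$ and $\kappa=e^{-W/2\sigma^2}$, so that $d=\sqrt{2-2\kappa}$. The kernel $\kappa$ is positive semidefinite [14]. So is $\phi=\sqrt2-d$, being a power series in $\kappa$ with nonnegative coefficients. Moreover $\kappa/\sqrt2\le\phi\le\sqrt2\kappa$.

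The integral operator $T_\phi$ therefore satisfies $\|T_\phi1\|^2\le\|T_\phi\|\langle T_\phi1,1\rangle\le\|\phi\|\,\mathbb E\phi$. Hence
$$\|A\|^2=\|\phi\|^2-2\|T_\phi1\|^2+(\mathbb E\phi)^2\ge(\|\phi\|-\mathbb E\phi)^2,$$
while $|\operatorname{dcov}|\le\mathbb E\phi$. It thus suffices to show that $\kappa/\|\kappa\|\to0$ in probability.

Comparing first moments on each slice gives $W\ge|\Pi/\gamma-\Pi'/\gamma'|/C$ whp. Given the other variables, $\Pi/\gamma$ falls in an interval of length $L$ with probability at most $L/\Pi$. So $W\to\infty$ in probability.

Put $y=\max(\gamma,\gamma')$. Whp $W=W_0/y$, where $W_0=\operatorname{SW}(yZ/\gamma,yZ'/\gamma')$ is independent of $y$ and also tends to infinity in probability. Since $y$ has bounded density, $\sup_s\mathbb P(s\le W\le s+L)\to0$ for every fixed $L$.

Finally, let $s$ be a $\delta$-quantile of $W$. Then $\|\kappa\|\ge\sqrt\delta\,e^{-s/2\sigma^2}$, whereas $W>s+L$ with probability at least $1-\delta-o(1)$. Let $L\to\infty$ and then $\delta\to0$. ∎

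## 4 Distance correlation and estimation of the parameter

Although these correlations vanish, the diagram carries accurate information about $\gamma$. So does any summary that determines the diagram.

**Proposition 4.1.** *For $\gamma\in[\frac12,1]$ and fixed $\epsilon>0$, the diagram $D_\gamma$ determines $\gamma$ whp to within $n^{-3/4+\epsilon}$. The exponent $3/4$ is optimal: if $\gamma,\gamma'\in[\frac12,1]$ and $|\gamma-\gamma'|=o(n^{-3/4}/\log n)$, then the total variation distance between the laws of $D_\gamma$ and $D_{\gamma'}$ tends to zero.*

*Proof.* The first claim is Lemma 3.4(i). For the second, Theorem 3.1(a) lets us replace $D_\gamma$ by $Z/\gamma$. By Lemma 2.3, whp this is a fixed function of the $N$ independent variables $\min(U_{ij}/\gamma,2\tau)$. Changing $\gamma$ to $\gamma'$ moves the law of each by $O(\tau|\gamma-\gamma'|^2)$ in squared Hellinger distance, and $N\tau|\gamma-\gamma'|^2\to0$. ∎

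High correlation is thus unnecessary for estimation. It is sufficient, in any model with a uniform parameter.

**Theorem 4.2.** *Let $(D,\gamma)$ be any random pair with $\gamma$ uniform on $[0,1]$. Suppose $\operatorname{dcor}(D,\gamma)\ge1-\delta>0$ for some metric with finite second moment. Then there is an estimator $\hat\gamma(D)$, depending on the joint law, with $\mathbb E(\hat\gamma-\gamma)^2\le C\delta^{3/4}$. The exponent cannot be increased, even for diagrams with one bar under a Wasserstein distance.*

*Proof.* With $c=\|k\|/\|A\|$ we have $\|k-cA\|^2\le2\delta\|k\|^2$. Let $\hat\gamma(D)$ be the least $x\in[0,1]$ minimising $\mathbb E[(k(x,\gamma')-cA(D,D'))^2\mid D]$. The triangle inequality gives
$$\mathbb E\|k(\gamma,\cdot)-k(\hat\gamma,\cdot)\|^2\le4\|k-cA\|^2\le C\delta.$$
For $x<y$ with midpoint $m$,
$$\|k(x,\cdot)-k(y,\cdot)\|^2=4\int_x^y\!\!\int_x^y\min(s,t)(1-\max(s,t))\,ds\,dt\ge\frac{(y-x)^2m(1-m)}C,$$
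as one sees by restricting $s$ and $t$ to the middle third. If the midpoint of $\gamma$ and $\hat\gamma$ is within $\eta$ of an end of $[0,1]$, then both are within $2\eta$ of that end. Hence $\mathbb E(\hat\gamma-\gamma)^2\le16\eta^3+C\delta/\eta$. Take $\eta=\delta^{1/4}$.

For sharpness, let $D$ be the single bar $[0,10+\max(\gamma,\lambda))$. Under every Wasserstein distance,
$$|\gamma-\gamma'|-d(D,D')=(\lambda-\gamma)_++(\lambda-\gamma')_+-2(\lambda-\max(\gamma,\gamma'))_+.$$
So $\|k-A\|\le2\lambda^2$ and $1-\operatorname{dcor}=O(\lambda^4)$. The diagram is constant on $\{\gamma\le\lambda\}$, so every estimator has mean squared error at least $\lambda^3/12$. ∎

## 5 Future directions

The metrics of section 3.4 were built to attain the ceilings and depend on $n$. We have not shown that the Wasserstein distances themselves decay as slowly as $(\log n)^{-1/2}$, nor that the exponent in Theorem 3.2(c) is sharp. Both questions call for finer information about $D_\gamma$ when $\gamma$ is below $n^{-1/12}$.

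Theorem 3.3 does not cover bandwidths tuned to $n$, and it would be useful to know the best correlation they can achieve. Higher homological degrees may also behave differently. Their bars appear later in the filtration, when geometric edges are more numerous and the comparison behind Theorem 3.1 no longer applies.
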